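# Online Strategic Classification Beyond the Maximum Degree

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online classification of agents who may move along an edge of a known manipulation graph in order to be accepted. Ahmadi, Blum and Yang proved a mistake bound of $O(\Delta\cdot\mathsf{OPT}+\Delta\ln|\mathcal H|)$, where $\Delta$ is the maximum degree. Later work showed that, on worst-case graphs, even randomized learners make $\Omega(\Delta)$ mistakes with $|\mathcal H|=O(\Delta)$.

We show that large degrees are not in themselves an obstacle to randomized learners. Our algorithm makes $O(r^5(\mathsf{OPT}+\ln|\mathcal H|))$ expected mistakes against adaptive adversaries, over any horizon, where $r$ is the strong 4-coloring number of the graph. This parameter is at most 2 on forests and at most 21 on planar graphs, whatever their degrees. It is bounded on every family that excludes a topological minor. On these families the coefficient of $\mathsf{OPT}$ can be lowered to $1+\varepsilon$. For classes of Littlestone dimension $d$, the realizable bound drops from $O(d\Delta\ln\Delta)$ to $O(d\ln\Delta)$, which is optimal already on forests.

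Next, we characterize, up to one added vertex, the subgraph-closed families that admit a bound of $O(\mathsf{OPT}+\ln|\mathcal H|)$. They are those of bounded strong 2-coloring number. In every other such family, one added vertex can force $\Omega(\sqrt{|\mathcal H|})$ mistakes on a realizable sequence.

## 1 Introduction

In *strategic classification*, the people being classified see the decision rule and adjust their features to it (Hardt et al., 2016). A lender who publishes a scoring rule, for instance, receives applications tailored to that rule. When such a loan defaults, the lender does not know the applicant's original record, and so cannot tell which other rules would have refused the loan.

Ahmadi, Blum and Yang (2023) measured the cost of this uncertainty by the maximum degree $\Delta$ of the graph of feasible manipulations. Their biased weighted majority vote makes at most $e(\Delta+2)(\mathsf{OPT}+\ln|\mathcal H|)$ mistakes, and a star forces a dependence on $\Delta$ for every deterministic learner. Their randomized algorithms avoid $\Delta$ but pay a power of the horizon $T$. They asked for bounds in terms of other graph parameters, and for randomized algorithms that exploit the structure of the graph.

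This paper gives randomized algorithms that pay for neither $\Delta$ nor $T$. Bounding the degree is the same as excluding a star as a topological minor. We show that a randomized learner achieves $O(\mathsf{OPT}+\ln|\mathcal H|)$ when *any* fixed graph is excluded. This is the order of the non-strategic bound. We then bring the coefficient of $\mathsf{OPT}$ arbitrarily close to 1, and identify the graph parameter that determines when a logarithmic bound is possible. Section 3 summarizes the results.

### 1.1 Related Work

Manipulation graphs were introduced by Zhang and Conitzer (2021). In the online model, Cohen et al. (2024) proved a realizable bound of $O(d\Delta\ln\Delta)$ for Littlestone dimension $d$, and a deterministic lower bound of $\Omega(d\Delta)$. Ahmadi, Yang and Zhang (2024) characterized the optimal deterministic realizable bound by a strategic Littlestone dimension. They also showed that randomization helps on the specific instance behind the deterministic lower bound.

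The closest work is that of Hutton, Melrod and Shao (2026). They obtain regret $O(\sqrt{T\ln|\mathcal H|})$, a realizable bound of $O(\sqrt{Td\ln\Delta})$, and a randomized lower bound of $\Omega(\min\{\sqrt{Td},d\Delta\})$. Their hard graph contains a nearly complete bipartite graph. Our results show that some density, possibly in subdivided form, is essential to any such lower bound.

Our graph parameters are the generalized coloring numbers of Kierstead and Yang (2003). On the learning side, we use importance weighting (Auer et al., 2002) and the idea of suppressing very unlikely actions to obtain small-loss bounds (see Lykouris et al., 2018). Other borrowed ideas are credited where they appear.

## 2 Model

### 2.1 Strategic Classification

We use the *randomized algorithms* model of Ahmadi, Blum and Yang. The learner knows a finite undirected graph $G$ on a feature set $\mathcal X$, with closed neighborhoods $N[u]$, and a hypothesis class $\mathcal H$. We identify a classifier with its positive region. A classifier $h\subseteq\mathcal X$ *accepts* $u$ if it meets $N[u]$, and otherwise *rejects* $u$. Its loss $\ell(h)$ on an agent $(u,y)$ is 1 if it accepts and $y=-1$, or rejects and $y=+1$. Otherwise the loss is 0.

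Round $t$ proceeds as follows.

1. The learner commits to a distribution over classifiers, not necessarily in $\mathcal H$.
2. The adversary sees this distribution and the entire past, and selects $(u_t,y_t)$.
3. A classifier $S_t$ is drawn and shown to the agent. If $u_t\in S_t$ or $S_t$ rejects $u_t$, the agent reports $v_t=u_t$. Otherwise it reports an adversarially chosen $v_t\in S_t\cap N[u_t]$.
4. The learner incurs the loss of $S_t$ and observes $(v_t,y_t)$.

In particular, the learner knows $u_t$ whenever the agent is rejected. An accepted agent is a *true positive* if $y_t=+1$ and a *false positive* otherwise.

Let $M$ be the learner's number of mistakes in $T$ rounds. Let $L(h)$ be the total loss of $h$, and let $\mathsf{OPT}=\min_{h\in\mathcal H}L(h)$. The sequence is *realizable* if $\mathsf{OPT}=0$.

Given a distribution $p$ over classifiers and a set $Y\subseteq\mathcal X$, write
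$$q(Y)=\Pr_{h\sim p}[h\cap Y\ne\emptyset],\qquad \delta(Y)=1-q(Y).$$
We abbreviate $q_u=q(N[u])$, $\delta_u=1-q_u$ and $\bar\ell=\mathbb E_{h\sim p}\,\ell(h)$.

### 2.2 Manipulation Graph

Fix a linear order on $\mathcal X$. Let $R_s(x)$ be the set of $z\le x$ that can be reached from $x$ by a path of length at most $s$ whose interior vertices are all larger than $x$. It includes $x$. The *strong $s$-coloring number* $\mathrm{col}_s(G)$ is the minimum, over all orders, of $\max_x|R_s(x)|$. Clearly $\mathrm{col}_2\le\mathrm{col}_4$. The following bounds are known.

- If $G$ has treewidth $k$, then $\mathrm{col}_s(G)\le k+1$ (Grohe et al., 2016).
- If $G$ is planar, then $\mathrm{col}_s(G)\le5s+1$. If $G$ has no $K_k$ minor and $k\ge4$, then $\mathrm{col}_s(G)\le\binom{k-1}2(2s+1)$ (van den Heuvel et al., 2017).
- For each $s$, $\mathrm{col}_s$ is bounded on every family of bounded expansion, and in particular on every family excluding a fixed topological minor (Zhu, 2009; Grohe et al., 2016).

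Let $B(z)=\{v\in N[z]:v>z\}$. We call $\{z\}$ and $B(z)$ the two *blocks rooted at $z$*. Blocks with different roots are regarded as different even if they are equal as sets.

**Lemma 2.1.** *Suppose $|R_2(x)|\le r$ for all $x$.*

*(a) $N[u]$ is the disjoint union of at most $r+1$ blocks: $B(u)$ and the singletons of $R_1(u)$.*

*(b) Each vertex lies in at most $r-1$ of the sets $B(z)$, and hence in at most $r$ blocks.*

*(c) If a block rooted at $z$ meets $B(x)$, then $\min\{x,z\}\in R_2(\max\{x,z\})$.*

*(d) If $z<z'\le x$ and both $B(z)$ and $B(z')$ meet $B(x)$, then $z\in R_4(z')$.*

*Proof.* Part (a) is immediate. Part (b) holds because $v\in B(z)$ implies $z\in R_1(v)\setminus\{v\}$. In (c), the vertices $x$ and $z$ are equal, are adjacent, or have a common neighbor larger than both. Part (d) follows from (c) if $z'=x$. Otherwise there is a walk $z',v',x,v,z$ with $v,v'>x>z'$, and it contains the required path. ∎

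## 3 Overview of Results

| Setting | Previous upper bounds | This paper |
|---|---|---|
| Finite class, realizable | $O(\Delta\ln\lvert\mathcal H\rvert)$; $O(\sqrt{T\ln\lvert\mathcal H\rvert})$ | $O(\ln\lvert\mathcal H\rvert)$ (Theorem 4.4) |
| Finite class, agnostic | $O(\Delta\cdot\mathsf{OPT}+\Delta\ln\lvert\mathcal H\rvert)$; $\mathsf{OPT}+O(\sqrt{T\ln\lvert\mathcal H\rvert})$ | $(1+\varepsilon)\mathsf{OPT}+O_\varepsilon(\ln\lvert\mathcal H\rvert)$ (Theorem 5.2) |
| Littlestone dimension $d$, realizable | $O(d\Delta\ln\Delta)$; $O(\sqrt{Td\ln\Delta})$ | $O(d\ln\Delta)$ (Theorem 4.5) |

*Table 1: Expected mistakes on any family with bounded $\mathrm{col}_4$, such as forests or planar graphs. Both new realizable bounds are optimal already on forests.*

**Removing the maximum degree.** For every graph, Theorem 4.4 gives the bound $O(r^5(\mathsf{OPT}+\ln|\mathcal H|))$ with $r=\mathrm{col}_4(G)$. Since $G$ is known, the factor $O(\Delta)$ of Ahmadi, Blum and Yang becomes $O(\min\{\Delta,r^5\})$. Randomization is necessary, because their star has $r=2$ and forces $|\mathcal H|-1$ mistakes on deterministic learners. A polynomial dependence on $r$ is also necessary: the realizable instance of Hutton et al. has $2n+3$ vertices and $n$ hypotheses, and forces $\Omega(n)$ mistakes.

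**Removing the multiplicative regret.** For every graph, Theorem 5.2 replaces the coefficient $e(\Delta+2)$ of $\mathsf{OPT}$ by $1+\varepsilon$. The additive term is $C(r,\varepsilon)\ln|\mathcal H|$. The constant is large, but it does not involve $\Delta$, $|\mathcal X|$ or $T$.

**A characterization.** A bound of $O(\mathsf{OPT}+\ln|\mathcal H|)$ holds under the weaker assumption that $\mathrm{col}_2$ is bounded (Theorem 6.1). For subgraph-closed families this assumption is necessary up to one added vertex (Theorem 6.2 and Corollary 6.3). Bounded degeneracy does not suffice.

## 4 Removing the Maximum Degree

### 4.1 The failure of sampling a consistent expert

**Example 4.1.** Take a star with center $x_0$ and leaves $x_1,\dots,x_n$. Let $h_i$ contain all leaves except $x_i$. Consider the learner that plays a uniformly random hypothesis among those consistent with its observations. For $i=1,\dots,n-1$, the adversary repeats $(x_i,+1)$ until it is rejected. Before that happens $h_i$ remains consistent, since the agent seen at $x_i$ might have come from $x_0$. The learner thus eventually makes $n-1$ mistakes, although $h_n$ makes none.

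The example suggests accepting with certainty every agent that almost all experts accept. On the other hand, rejections are what reliably reveal original features. Our algorithms use the vertex order to reconcile these two needs.

### 4.2 A one-round condition

A *rule* takes a distribution $p$ over a finite list of classifiers and draws a classifier $S$. From its own random choices and the observation $(v,y)$, it then computes multipliers $f(h)>0$ with $\mathbb E_{h\sim p}f(h)\le1$. Let $m\in\{0,1\}$ be the loss of $S$. For $a,b>0$, we speak of an *$(a,b)$-rule* if, for every $p$, every agent, every way of breaking ties and every $h$ in the list,
$$\mathbb E[V]\le e^{b\,\ell(h)},\qquad\text{where } V=\frac{e^{am}}{f(h)}. \tag{1}$$
To *run* a rule, start with $p$ uniform on $\mathcal H$. After each round, multiply $p(h)$ by $f(h)$ and normalize.

**Lemma 4.2.** *Running an $(a,b)$-rule gives $\mathbb E[M]\le(b\,\mathbb E[\mathsf{OPT}]+2\ln|\mathcal H|)/a$. Moreover, with probability at least $1-\zeta$, we have $M\le(b\,\mathsf{OPT}+\ln(|\mathcal H|^2/\zeta))/a$ at all horizons simultaneously.*

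*Proof.* Let $\Phi(h)$ be the product of the multipliers of $h$ so far. The sum $\sum_h\Phi(h)$ never increases, so $\Phi(h)\le|\mathcal H|$. By (1),
$$Z=\frac1{|\mathcal H|}\sum_h\frac{e^{aM-bL(h)}}{\Phi(h)}$$
is a nonnegative supermartingale starting at 1. Also $Z\ge e^{aM-b\,\mathsf{OPT}}/|\mathcal H|^2$. Jensen's inequality gives the first claim, and Ville's maximal inequality gives the second. ∎

Call a rule *basic* if $a\le1/4$, all multipliers are at least $1/2$, $f\equiv1$ after a true positive, and after a rejection
$$f(h)=\frac{2^{-\ell(h)}}{1-\bar\ell/2}. \tag{2}$$
A basic rule always has $V\le2e^{1/4}<e$. To show that it is an $(a,1)$-rule, it therefore suffices to prove $\mathbb E[V]\le1$ when $\ell(h)=0$.

### 4.3 Upper Bound: Two-Candidate Algorithm

Fix an order attaining $r=\mathrm{col}_4(G)$. Greedily color $\mathcal X$ with $r$ colors so that each $x$ differs in color from the other members of $R_4(x)$. By Lemma 2.1(c), the sets $B(z)$ with $z$ of a given color are pairwise disjoint. Put
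$$\sigma=\frac1{48r},\qquad\lambda=\frac\sigma{4r^2},\qquad g=\frac\lambda{4r^2},\qquad a=\frac g{16}=\frac1{12288\,r^5}.$$
Given $p$, call a vertex $x$

- *heavy* if $q(\{x\})\ge\lambda$, and *light* otherwise;
- *demanding* if $\delta(B(x))\le\sigma$;
- *avoidable* if $\delta(B(x))\ge3\sigma$.

For demanding $x$, let $\mu_x(Y)$ be the probability that $h\sim p$ meets $B(x)$ and $\min(h\cap B(x))\in Y$. This is a measure of total mass at least $1-\sigma$, and $\mu_x(Y)\le q(Y)$. Obtain $B'(x)$ from $B(x)$ by removing every $B(z)$ with $z\in R_2(x)$ and $q(B(z))<\lambda$. Since $r\lambda\le\sigma$,
$$\mu_x(B'(x))\ge1-2\sigma,\qquad \mu_x(B'(x)\setminus B(z))\ge\sigma\quad\text{for every avoidable } z. \tag{3}$$

Each demanding vertex proposes two candidates through which it could be accepted. The freedom to choose between them lets us keep many of the sets $B(z)$ free of light positive vertices.

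> **Algorithm 1: Two-candidate rule.**
>
> 1. Draw a uniform color. Let $U$ be the set of avoidable vertices of that color.
> 2. For each demanding $x$, draw $v_x$ from $\mu_x$ conditioned on $B'(x)$. If $v_x\in B(z)$ for a (necessarily unique) $z\in U$, draw $v'_x$ from $\mu_x$ conditioned on $B'(x)\setminus B(z)$. Otherwise set $v'_x=v_x$. These are the *candidates* of $x$.
> 3. Form a conflict graph on $U$, with an edge $zz'$ whenever $v_x\in B(z)$ and $v'_x\in B(z')$ for some $x$. Color it properly with $r$ colors, and let $P$ be a uniformly random one of the $r$ classes.
> 4. Let $S$ consist of all heavy vertices and, for each demanding $x$, one candidate of $x$ outside $\bigcup_{z\in P}B(z)$.
> 5. After a true positive set $f\equiv1$, and after a rejection use (2). After a false positive at $v$, set
> $$f(h)=\frac{2^{-\mathbf 1\{v\in h\}}}{1-q(\{v\})/2}\ \text{ if $v$ is heavy},\qquad f(h)=\frac{1+g\,\mathbf 1\{h\in Q(v)\}}{1+g/16}\ \text{ if $v$ is light}.$$
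> Here $Q(v)$ is the set of $h$ that miss $B(z)$ for some non-avoidable $z$ with $v\in B(z)$.

**Lemma 4.3.** *Algorithm 1 is a well-defined basic rule.*

*Proof.* The conditional distributions exist by (3). Each $x$ creates at most one conflict edge. Its endpoints are distinct and share a color, so by Lemma 2.1(d) the larger endpoint $z$ exceeds $x$. Lemma 2.1(c) then gives $x\in R_2(z)\setminus\{z\}$. Thus each $z$ has at most $r-1$ smaller neighbors in the conflict graph, and greedy coloring needs only $r$ colors.

If both candidates of some $x$ lay in $\bigcup_{z\in P}B(z)$, then $P$ would contain a conflict edge. So step 4 is possible. Finally, Lemma 2.1(b) gives $p(Q(v))\le3\sigma r=1/16$. Hence $\mathbb E_pf\le1$ in every case, and clearly $f\ge1/2$. ∎

**Theorem 4.4.** *Let $r=\mathrm{col}_4(G)$. For every class $\mathcal H$, every horizon and every adaptive adversary, running Algorithm 1 gives*
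$$\mathbb E[M]\le12288\,r^5\,\big(\mathbb E[\mathsf{OPT}]+2\ln|\mathcal H|\big).$$

*Proof.* By Lemma 4.2, it suffices to fix an agent $(u,y)$ and an $h$ with $\ell(h)=0$, and to show that $\mathbb E[V]\le1$.

First let $y=+1$. If the agent is accepted, then $V=1$. If it is rejected, then $u$ is not demanding and $N[u]$ has no heavy vertex. Hence $\bar\ell=\delta_u\ge\sigma-r\lambda\ge\sigma/2$, and $V\le e^a(1-\sigma/4)\le1$.

Now let $y=-1$, so that $h$ misses $N[u]$. The possible outcomes are as follows.

- If the agent is rejected, $V=1-q_u/2$.
- If it is accepted at a heavy vertex, $V\le e^a(1-\lambda/2)\le1-\lambda/4$, since $e^a\le(1-\lambda/4)^{-1}$.
- If it is accepted at a light vertex $v$, $V\le e^{g/8}\le1+g/4$. If in addition $v\in B(u)$ and $u$ is not avoidable, then $h\in Q(v)$, and $V\le(1+g/4)/(1+g)\le1-g/2$.

Condition on the color drawn in step 1. By (3), for every demanding $x$ and every set $Y$,
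$$\Pr[\text{a candidate of $x$ lies in }Y]\le2q(Y)/\sigma. \tag{4}$$
Let $\mathcal B$ be the event that some light vertex of $R_1(u)$ is a candidate. By (4) and Lemma 2.1(b), its conditional probability is at most $2r^2\lambda/\sigma=1/2$. We distinguish three cases.

*Case 1: $u$ is not avoidable.* Then $q_u\ge1/2$. Outside $\mathcal B$, all light vertices of $S\cap N[u]$ lie in $B(u)$, so every outcome has $V\le1-g/2$. On $\mathcal B$ we have $V\le1+g/4$. Hence $\mathbb E[V]\le1$.

*Case 2: $u$ is avoidable and $q_u\ge\lambda$.* With probability at least $\frac1r\cdot\frac12\cdot\frac1r$, we have $u\in U$, the event $\mathcal B$ fails, and $u\in P$. Then $S\cap N[u]$ has no light vertex, so $V\le1-\lambda/4$. Therefore
$$\mathbb E[V]\le1+\frac g4-\frac\lambda{8r^2}\le1.$$

*Case 3: $q_u<\lambda$.* Here $N[u]$ has no heavy vertex. At most $r(r-1)$ vertices $x$ have $B(x)\cap R_1(u)\neq\emptyset$. If $B'(x)$ meets $B(u)$, then $x<u$, because otherwise $u\in R_2(x)$ and $B(u)$ would have been removed. Such an $x$ lies in $R_2(u)$. So at most $r^2$ vertices can have a candidate in $N[u]$. By (4), the agent is accepted with probability at most $2r^2q_u/\sigma=q_u/(2\lambda)\le1/2$. Therefore
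$$\mathbb E[V]\le1+\frac g4\cdot\frac{q_u}{2\lambda}-\frac12\cdot\frac{q_u}2\le1.\qquad∎$$

### 4.4 Classes of finite Littlestone dimension

If $\mathcal H$ has Littlestone dimension $d$, the Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on any non-strategic sequence labeled by a member of $\mathcal H$ (Littlestone, 1988). Following Ben-David et al. (2009) and Cohen et al. (2024), we use copies of SOA as experts.

**Theorem 4.5.** *Let $r=\mathrm{col}_4(G)$ and $\Delta\ge2$, and let $\mathcal H$ have Littlestone dimension $d$. There is a learner with $\mathbb E[M]=O\big(r^5(\mathbb E[\mathsf{OPT}]+d\ln\Delta)\big)$ for every horizon and every adaptive adversary.*

*Proof.* An expert $i$ holds a sequence of labeled vertices and uses the classifier that SOA outputs after that sequence. If the sequence is not realizable, it uses an arbitrary classifier. Its *child at $z$* appends $z$ with the label opposite to its current prediction. Each expert has a prior mass $\pi(i)$ and a product of multipliers $\Phi(i)$. We start with the empty sequence and $\pi=\Phi=1$. Put $\kappa=a/8$.

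In each round, apply Algorithm 1 with $p\propto\pi\Phi$ and update $\Phi$. After a false positive, *split* every expert. After a rejection, split every expert that erred. Splitting replaces $i$ by a copy of mass $(1-\kappa)\pi(i)$, together with its children at the vertices within distance 2 of $v_t$. There are at most $\Delta^2+1$ children, and they share the remaining mass equally. All of these inherit $\Phi(i)$. Thus $\sum_i\pi(i)\Phi(i)\le1$ throughout.

Let $L'(i)$ count the rounds, other than true positives, in which the then-current ancestor of $i$ erred. Define
$$Z=\sum_i\pi(i)\,e^{aM-L'(i)}/\Phi(i).$$
Splitting preserves $Z$. The term of an expert with loss 0 does not grow in expectation, by (1). The term of an expert with loss 1 is unchanged on a true positive, and is otherwise multiplied by $V/e\le1$. Hence $\mathbb E[Z]\le1$. Since $\Phi(i)\le1/\pi(i)$, we also have $Z\ge\pi(i)^2e^{aM-L'(i)}$ for every $i$.

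Let $h^\star$ be optimal in hindsight, and follow one line of descent. Suppose a round is not a true positive, the current expert errs, and $h^\star$ does not. Then the expert is split, and it disagrees with $h^\star$ at some $z\in N[u_t]$. This $z$ is within distance 2 of $v_t$, and we follow the child at $z$. At every other split we follow the copy.

Each move to a child records a mistake of SOA on a sequence labeled by $h^\star$, so there are at most $d$ such moves. The final expert $i$ therefore has $L'(i)\le\mathsf{OPT}+d$. Its line was split at most $M+L'(i)$ times, so
$$\ln\frac1{\pi(i)}\le2\kappa(M+\mathsf{OPT}+d)+d\ln\frac{\Delta^2+1}\kappa.$$
Now $\mathbb E[\ln Z]\le0$ yields
$$\frac a2\,\mathbb E[M]\le(1+4\kappa)(\mathbb E[\mathsf{OPT}]+d)+2d\ln\frac{\Delta^2+1}\kappa.$$
Finally, $r$ is at most the size of a ball of radius 4, so $r\le\Delta^5$ and $\ln(1/\kappa)=O(\ln\Delta)$. ∎

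**Remark 4.6.** A construction of Cohen et al. (2024) shows that $d\ln\Delta$ is optimal on forests. Take $k=\lfloor\log_2\Delta\rfloor$ stars, each with leaves indexed by $j\in\{0,1\}^k$. Let $h_j$ contain leaf $j$ of star $i$ exactly when $j_i=1$. These hypotheses are pairwise disjoint, so they have Littlestone dimension 1. The product of $d$ copies has dimension $d$ and realizes every acceptance pattern on the $dk$ centers. Random labels on the centers force $dk/2$ expected mistakes.

## 5 Removing the Multiplicative Regret

To approach the coefficient 1 on $\mathsf{OPT}$, we make the learner accept each agent with almost the same probability as a random expert. We sample $h\sim p$ and then patch it slightly, which avoids the failure in Example 4.1.

Keep an order attaining $r=\mathrm{col}_4(G)$. Let $W_s(x)$ be the set of $z$ that can be reached from $x$ by a walk of length at most $s$ on which $z$ is the smallest vertex. Cutting such a walk at each new minimum gives $|W_4(x)|\le w:=r^4$, as observed by Kierstead and Yang. Let $\mathcal L(z)$ be the family of all unions of blocks rooted in $W_4(z)$. Then $|\mathcal L(z)|\le4^w$.

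### 5.1 Patching a sampled expert

**Lemma 5.1.** *For $\gamma\in(0,1)$, put $\beta=\gamma4^{-w}/2$, $\sigma=(\beta/2)^{2w}$ and $\theta=\gamma\sigma/(4w)$. For every $p$, one can draw $h\sim p$ and a set $S\supseteq h$ such that:*

*(a) $S$ accepts every $x$ with $\delta_x\le\theta$;*

*(b) for every block $I$, $\Pr[h\text{ misses }I\text{ and }S\text{ meets }I]\le\gamma\,q(I)$.*

*Proof.* Draw $h$. Call a block $I$ rooted at $z$ *released* if $h$ misses some $Y\in\mathcal L(z)$ with $\delta(Y)\le\beta q(I)$. By a union bound, $I$ is released with probability at most $\gamma q(I)/2$.

Suppose $\delta_x\le\theta$ and $h$ rejects $x$. List the unreleased blocks that are rooted in $W_2(x)$ and missed by $h$ as $I_1,\dots,I_k$, in nondecreasing order of their roots $z_1,\dots,z_k$. Here $k\le2w$. Put $Y_j=I_1\cup\dots\cup I_j$ and $Y_0=\emptyset$.

For $i\le j$, joining two walks at $x$ shows that $z_i\in W_4(z_j)$. So $Y_j\in\mathcal L(z_j)$. Since $h$ misses $Y_j$ and $I_j$ is unreleased, $\delta(Y_j)>\beta q(I_j)$. Hence
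$$\delta(Y_{j-1})\le\delta(Y_j)+q(I_j)\le\frac2\beta\,\delta(Y_j),$$
and so $\delta(Y_k)\ge\sigma$. Draw a fresh $h'\sim p$ conditioned on missing $Y_k$ and accepting $x$. This event has probability at least $\sigma-\theta\ge\sigma/2$. Choose a vertex of $h'\cap N[x]$ as the patch for $x$. Let $S$ be $h$ together with all patches. Then (a) holds.

For (b), let $I$ be rooted at $z$, unreleased and missed by $h$, and suppose it contains the patch $v$ for $x$. Then $v\in N[x]\cap N[z]$ and $v\ge z$. If $z\le x$, then $z\in W_2(x)$, so $I\subseteq Y_k$, contradicting the choice of $h'$. Thus $x<z$ and $x\in W_2(z)$.

There are at most $w$ such vertices $x$. Each needs a patch with probability at most $\theta$. Given $h$, its patch lies in $I$ with probability at most $2q(I)/\sigma$. These events contribute at most $2w\theta q(I)/\sigma=\gamma q(I)/2$. Adding the probability of release proves (b). ∎

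### 5.2 Upper Bound: Patched Sampling Algorithm

Agents that are often rejected can be handled by importance weighting. For the remaining negative agents, we reward a small group of experts, determined by the observed vertex, that might have rejected the agent.

For $\varepsilon\in(0,1/10]$, put
$$\kappa=\frac{\varepsilon}{2(r+1)4^w},\qquad\tau=\kappa^{r+1},\qquad\gamma=\frac{\varepsilon\tau}{r+1}.$$
Take $\theta\le\tau$ from Lemma 5.1 and set $\eta=\varepsilon\theta^2/6$. Define the reward
$$\Gamma_v(h)=\sum_{j=1}^{r+1}\ \sum_{Y\in\mathcal L(v):\ \delta(Y)\le\kappa^j}\frac2{\kappa^{j-1}}\,\mathbf 1\{h\cap Y=\emptyset\}.$$
It satisfies $\mathbb E_p\Gamma_v\le\varepsilon$ and $0\le\Gamma_v\le\varepsilon/\tau$.

> **Algorithm 2: Patched sampling rule.**
>
> Draw $S$ as in Lemma 5.1 and observe $(v,y)$. Set $f(h)=1+\eta\,s(h)$, where:
>
> 1. after a true positive, $s(h)=0$;
> 2. after a false positive, or a rejection with $y=-1$ and $\delta_u\le\tau$, $s(h)=\Gamma_v(h)-\varepsilon$;
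> 3. after any other rejection, $s(h)=(\bar\ell-\ell(h))/\delta_u$.

A rejected agent has $\delta_u>\theta$. Hence $|s|\le1/\theta$ and $\mathbb E_ps\le0$ in all cases, so this is a rule.

**Theorem 5.2.** *For every $r$ and $\varepsilon\in(0,1]$ there is a constant $C(r,\varepsilon)$, polynomial in $1/\varepsilon$ for fixed $r$, with the following property. If $\mathrm{col}_4(G)=r$, then for every $\mathcal H$ there is a learner with*
$$\mathbb E[M]\le(1+\varepsilon)\,\mathbb E[\mathsf{OPT}]+C(r,\varepsilon)\ln|\mathcal H|$$
*for every horizon and every adaptive adversary.*

*Proof.* We show that Algorithm 2 achieves the coefficient $1+12\varepsilon$. The theorem then follows by rescaling $\varepsilon$.

Fix an agent $(u,y)$ and an expert $h$. Write $\ell=\ell(h)$, $s=s(h)$ and $\bar m=\mathbb E[m]$. We claim that
$$\mathbb E[s]\ge(1-3\varepsilon)\bar m-\ell,\qquad\mathbb E[s^2]\le(2\bar m+\ell)/\theta^2. \tag{5}$$
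Let $\rho$ be the probability that $S$ rejects $u$. Lemmas 2.1(a) and 5.1(b) give $\delta_u-\varepsilon\tau q_u\le\rho\le\delta_u$.

*Case 1: $y=+1$.* Here $\bar m=\rho$, and $s$ vanishes unless the learner errs. This gives the second bound. The first is trivial if $\rho=0$. Otherwise $\mathbb E[s]=\rho(\delta_u-\ell)/\delta_u\ge\bar m-\ell$.

*Case 2: $y=-1$ and $\delta_u>\tau$.* Here $1-\varepsilon\le\rho/\delta_u\le1$ and $q_u\le\bar m\le(1+\varepsilon)q_u$. Thus
$$\mathbb E[s]\ge-\varepsilon\bar m+\frac\rho{\delta_u}(q_u-\ell)\ge-\varepsilon\bar m+(1-\varepsilon)^2\bar m-\ell\ge(1-3\varepsilon)\bar m-\ell.$$
Also $\theta^2\,\mathbb E[s^2]\le\bar m+(q_u-\ell)^2\le2\bar m+\ell$.

*Case 3: $y=-1$ and $\delta_u\le\tau$.* Now $\bar m\ge1/2$, which gives the second bound. In every outcome $s=\Gamma_v(h)-\varepsilon\ge-\varepsilon$, which gives the first bound if $\ell=1$. Suppose $\ell=0$, so that $h$ misses $N[u]$. It is enough to show that $\mathbb E[\Gamma_v(h)]\ge1$.

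List the blocks of $N[u]$, with the singletons of $R_1(u)$ in increasing order and $B(u)$ last. Let $C_j$ be the union of the first $j$ of them. Since $\delta_u\le\kappa^{r+1}$, there is a least $j\ge1$ with $\delta(C_j)\le\kappa^j$. It satisfies $j\le r+1$ and $\delta(C_{j-1})\ge\kappa^{j-1}$. By Lemma 5.1(b), $S$ misses $C_{j-1}$ with probability at least $\kappa^{j-1}-r\gamma\ge\kappa^{j-1}/2$.

On this event, either $v=u$ or $v\in N[u]\setminus C_{j-1}$. In both cases, the root $z$ of each of the first $j$ blocks satisfies $z\le v$ and $z\le u$. The walk from $v$ through $u$ to $z$ shows that $z\in W_2(v)$. Hence $C_j\in\mathcal L(v)$ and $\Gamma_v(h)\ge2/\kappa^{j-1}$. This proves (5).

Put $c=1-4\varepsilon$ and $a=\ln(1+\eta c)$. Since $|\eta s|\le1/2$,
$$V=\frac{1+\eta cm}{1+\eta s}\le1+\eta(cm-s)+2\eta^2|s|\,|cm-s|\le1+\eta(cm-s)+2\eta^2\Big(\frac m{\theta^2}+s^2\Big).$$
By (5) and the choice of $\eta$,
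$$\mathbb E[V]\le1+\eta(\ell-\varepsilon\bar m)+\frac{\eta\varepsilon}3(3\bar m+\ell)\le e^{\eta(1+\varepsilon)\ell}.$$
So Algorithm 2 is an $(a,b)$-rule with $a\ge\eta(1-5\varepsilon)$ and $b=\eta(1+\varepsilon)$. For $\varepsilon\le1/10$ this gives $b/a\le1+12\varepsilon$ and $2/a\le4/\eta$. For fixed $r$, the quantity $1/\eta$ is polynomial in $1/\varepsilon$. Lemma 4.2 completes the proof. ∎

## 6 Graph Families with Logarithmic Mistake Bounds

### 6.1 Upper Bound

At the cost of a much larger constant, we can replace $\mathrm{col}_4$ by $\mathrm{col}_2$ in Theorem 4.4. The refinement step in the proof resembles the passage to a kernel in sunflower arguments (see Alweiss et al., 2021).

**Theorem 6.1.** *Let $r=\mathrm{col}_2(G)$. For every $\mathcal H$ there is a learner with $\mathbb E[M]\le2^{2^{O(r)}}(\mathbb E[\mathsf{OPT}]+\ln|\mathcal H|)$ for every horizon and every adaptive adversary.*

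*Proof.* Fix an order attaining $r$, and put
$$c=\frac1{16r^2},\qquad\alpha=(c\,2^{-r-1})^{2^{r-1}},\qquad g=\frac{\alpha^2}{8r^2},\qquad a=\frac g2.$$
By Lemma 4.2 it suffices to construct an $(a,1)$-rule. We construct a basic one.

*Cells.* For each $x$ with $q_x\ge1/2$, let $\mu_x(Y)$ be the probability that $h\sim p$ accepts $x$ and $\min(h\cap N[x])\in Y$. Partition $N[x]$ into cells. Each vertex of $R_1(x)$ forms its own cell, and $B(x)$ is divided according to membership in the sets $B(z)$ with $z\in R_2(x)\setminus\{x\}$. There are at most $r+2^{r-1}\le2^r$ cells, so some cell $C$ has $\mu_x(C)\ge2^{-r-1}$.

While some block $I$ has $C\not\subseteq I$ and $\mu_x(C\cap I)>c\,\mu_x(C)^2$, replace $C$ by $C\cap I$. Initially at least one block contains $C$, and each step adds another. By Lemma 2.1(b) there are at most $r-1$ steps. After a step, $c\,\mu_x(C)$ is at least the square of its previous value. The final set $C_x$ therefore has mass $\omega_x:=\mu_x(C_x)\ge\alpha$.

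Say that $x$ *cuts* a block $I$ if $C_x$ meets $I$ but is not contained in it. In that case
$$\mu_x(C_x\cap I)\le\min\{c\,\omega_x^2,\ q(I)\}. \tag{6}$$
Each block is cut by at most $r$ vertices. Indeed, if $x$ cuts a block $I$ rooted at $z$, then $C_x$ is not a singleton, so $C_x\subseteq B(x)$. If $z\le x$, then $I=B(z)$ and $z\in R_2(x)$, which the choice of cells rules out. So $x\in R_2(z)$ by Lemma 2.1(c).

*The rule.* For each $x$ with $q_x\ge1/2$, draw $v_x$ from $\mu_x$ conditioned on $C_x$. Let $S$ be the set of these vertices. Let $E_x$ be the set of $h$ that accept $x$ and have $\min(h\cap N[x])\in C_x$, so that $p(E_x)=\omega_x$. After a false positive at $v$, take the least $x$ with $v_x=v$ and set
$$f(h)=\frac{1-g\,\mathbf 1\{h\in E_x\}/\omega_x}{1-g}.$$
These multipliers have mean 1 and are at least $1/2$. The other outcomes are treated as in every basic rule.

*Analysis.* Fix an agent $(u,y)$ and an $h$ with $\ell(h)=0$. If $y=+1$, then either $V=1$ or the agent is rejected. In the latter case $q_u<1/2$ and $V\le\frac34e^a\le1$.

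Let $y=-1$, so that $h$ misses $N[u]$. Define $\Lambda=\sum\mathbf 1\{v_x\in I\}/\omega_x$, where the sum runs over the blocks $I$ of $N[u]$ in Lemma 2.1(a) and the vertices $x$ that cut $I$. There are at most $r(r+1)\le2r^2$ terms, so (6) gives
$$2g\,\mathbb E[\Lambda]\le4r^2g\min\{c,\ q_u/\alpha^2\}=\min\{g/4,\ q_u/2\}.$$

Suppose the agent is accepted and the update uses $x$. If $h\in E_x$, then $h$ meets $C_x$, so $C_x\not\subseteq N[u]$. Then $x$ cuts the block of $N[u]$ that contains $v_x$. Whether or not $h\in E_x$, it follows that
$$V\le e^a(1-g)(1+2g\Lambda)\le1-g/4+2g\Lambda.$$
If the agent is rejected, then $V=1-q_u/2$. In both cases $V\le1-\min\{g/4,q_u/2\}+2g\Lambda$, so $\mathbb E[V]\le1$. ∎

### 6.2 Lower Bound

The *1-subdivision* of a graph is obtained by placing one new vertex in the middle of each edge. We use two known facts from graph theory, stated and proved in Appendix A. As in Hutton et al. (2026), the adversary punishes exploration by sending agents whose labels are already known. Our construction adds a decoy agent, which prevents the learner from gaining information from true positives.

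**Theorem 6.2.** *Let $\mathcal G$ be a family of graphs, closed under subgraphs, on which $\mathrm{col}_2$ is unbounded. Let $n=k^2$ for an integer $k\ge4$. There is a 2-degenerate $G_0\in\mathcal G$ with the following property. If $G$ is $G_0$ together with one vertex adjacent to all others, then some class of $n$ hypotheses on $G$ forces every randomized learner to make at least $\sqrt n/32$ expected mistakes against a realizable adaptive adversary, for all sufficiently large $T$.*

*Proof.* *A bipartite graph that is hard to dominate.* By Lemma A.2, $\mathcal G$ contains the 1-subdivision of a graph $F$ whose minimum degree is as large as we wish. By Lemma A.1, $F$ has disjoint vertex sets $A$ and $U$ with $|A|>2^{n+1}|U|$, and a coloring of $U$ by $[n]$, such that each $x\in A$ has neighbors of all colors. For each $x\in A$, keep one edge to each color. For $W\subseteq U$, let $\nu(W)$ be the fraction of these $n|A|$ edges that end in $W$.

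Independently for each $x$, choose a uniformly random $k$-set $Q_x\subseteq[n]$, and delete the edges from $x$ to the colors in $Q_x$. Fix $W$ with $\nu(W)\le1/(2k)$. At most $k|A|/2$ edges end in $W$, so at least half of the vertices of $A$ have at most $k$ edges to $W$. Each of them loses all these edges with probability at least $2^{-n}$. So the probability that every $x\in A$ retains a neighbor in $W$ is at most $\exp(-2^{-n-1}|A|)<e^{-|U|}$. By a union bound over $W$, we can fix the sets $Q_x$ so that
$$\text{if $W\subseteq U$ contains a neighbor of every $x\in A$, then }\nu(W)>1/(2k). \tag{7}$$

*The instance.* Start with the 1-subdivision of the remaining bipartite graph. Using the middle vertices of deleted edges, add a pendant vertex $g_x$ at each $x\in A$ and isolated vertices $o_1,\dots,o_n$. The result $G_0$ is a subgraph of the 1-subdivision of $F$, so it is 2-degenerate and lies in $\mathcal G$. Let $z$ be the added vertex adjacent to all of $G_0$.

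Let $h_j$ consist of $o_j$ and the middle vertices of the remaining edges whose endpoint in $U$ has color $j$. Then $h_j$ accepts $z$ and rejects every $g_x$. It accepts $x\in A$ exactly when $j\notin Q_x$, and it rejects every $u\in U$ whose color is not $j$.

*The adversary.* Draw $j^\star\in[n]$ uniformly and put $\xi=1/(4|A|)$. In each round, apply the first case that fits the learner's distribution. Unspecified choices and ties are resolved by a fixed order.

1. If some $g_x$ is accepted with probability at least $\xi$, send $(g_x,-1)$.
2. If some $x\in A$ is rejected with probability at least $\xi$, put $Q=Q_x$. If $j^\star\notin Q$, send $(x,+1)$. Otherwise send the decoy $(z,+1)$. Whenever $z\notin S$ and $S$ accepts $x$, the decoy reports the vertex that $x$ would have reported.
3. Otherwise, with probability at least $1/2$, $S$ rejects every $g_x$ and accepts every $x\in A$. Such an $S$ avoids $z$, $A$ and all $g_x$, so it contains the middle vertex of a remaining edge at every $x$. By (7), the vertices of $U$ that it accepts have $\nu$-mass above $1/(2k)$. Hence some $u\in U$ is accepted with probability at least $1/(4k)$. Send $u$ with the label that makes $h_{j^\star}$ correct, and let $Q$ consist of the color of $u$.

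The hypothesis $h_{j^\star}$ never errs.

*Counting mistakes.* Disclose the bit $\mathbf 1\{j^\star\in Q\}$ to the learner after every round of type 3, and after every round of type 2 in which $S$ rejects $x$ or contains $z$. Given the past and $S$, the observation is determined by the disclosed bit, and does not depend on $j^\star$ if no bit is disclosed. Thus $j^\star$ remains uniform on the set $J$ of values consistent with the disclosed bits.

Put $\rho=|J\setminus Q|/|J|$. A disclosure decreases $|J|$ by $2\rho\,|J\cap Q|$ in expectation.

- In type 1, $J$ does not change, and the mistake probability is at least $\xi$.
- In type 2, let $\xi'\ge\xi$ be the probability that $x$ is rejected. The mistake probability is at least $\rho\xi'$. Since case 1 did not apply, $\Pr[z\in S]<\xi$, so a disclosure has probability at most $2\xi'$. The expected decrease of $|J|$ is at most $4k\rho\xi'$.
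- In type 3, the mistake probability is at least $\rho/(4k)$, and the expected decrease of $|J|$ is at most $2\rho$.

In every round, the expected decrease of $|J|$ is therefore at most $8k$ times the mistake probability. Moreover, while $|J|>n/2\ge2k$, we have $\rho\ge1/2$, and the mistake probability is at least $\xi/2$.

If $|J|\le n/2$ after $T$ rounds with probability at least $1/2$, then $\mathbb E[M]\ge(n/4)/(8k)=k/32$. Otherwise $\mathbb E[M]\ge T\xi/4$, which exceeds $k/32$ once $T\ge k|A|$. ∎

The graph $G$ above is 3-degenerate, so Theorem 6.1 fails if $\mathrm{col}_2$ is replaced by degeneracy. For a family $\mathcal G$, let $\mathcal G^+$ consist of the graphs obtained from its members by adding one vertex with arbitrary neighbors.

**Corollary 6.3.** *Let $\mathcal G$ be closed under subgraphs. The following are equivalent, where the mistake bounds are uniform over graphs, classes and horizons.*

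*(i) $\mathrm{col}_2$ is bounded on $\mathcal G$.*

*(ii) On $\mathcal G^+$, randomized learners achieve $O(\mathbb E[\mathsf{OPT}]+\ln|\mathcal H|)$ expected mistakes.*

*(iii) On $\mathcal G^+$, randomized learners achieve $o(\sqrt{|\mathcal H|})$ expected mistakes in the realizable case.*

*If $\mathcal G$ is closed under topological minors, the bound in (ii) holds on $\mathcal G$ itself if and only if $\mathcal G$ is not the family of all graphs.*

*Proof.* Placing the added vertex first in the order raises $\mathrm{col}_2$ by at most 1. So (i) implies (ii) by Theorem 6.1. Clearly (ii) implies (iii), and (iii) implies (i) by Theorem 6.2. A proper family closed under topological minors has bounded $\mathrm{col}_2$ by Section 2.2, while Theorem 6.2 rules out the family of all graphs. ∎

For comparison, deterministic learners achieve $O(\mathsf{OPT}+\ln|\mathcal H|)$ on a subgraph-closed family exactly when its degrees are bounded. This follows from the upper bound and the star example of Ahmadi, Blum and Yang.

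## 7 Conclusion and Open Problems

The maximum degree determines which subgraph-closed families are easy for deterministic learners. For randomized learners, up to one added vertex, that role is played by the strong 2-coloring number. In particular, on forests, planar graphs and graphs of bounded treewidth, manipulation changes the worst-case mistake bound for finite classes by only a constant factor.

Several quantitative questions remain. The best factor in Theorem 4.4 lies between $\Omega(r/\ln r)$ and $O(r^5)$, and we do not know whether the double exponential in Theorem 6.1 is needed. It is also open whether Theorem 5.2 can be sharpened to regret $O(\sqrt{\mathsf{OPT}\ln|\mathcal H|}+\ln|\mathcal H|)$ on planar graphs. Finally, the decoy in Theorem 6.2 relies on adversarial tie-breaking, and a known tie-breaking rule might make more families easy.

## A Supplementary Materials

Neither lemma in this appendix is new. The first is a standard sampling argument, in the style of Kühn and Osthus (2004). The second is a qualitative form of one direction of Dvořák's (2008) characterization of arrangeability. We prove the versions that we use.

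### A.1 Unbalanced bipartite subgraphs

**Lemma A.1.** *For all positive integers $n$ and $K$ there is a $D=D(n,K)$ with the following property. Every graph of minimum degree at least $D$ has disjoint vertex sets $A,U$ with $|A|>K|U|$, and a coloring of $U$ by $[n]$, such that every vertex of $A$ has neighbors of all $n$ colors.*

*Proof.* Put each vertex in $U$ independently with probability $\rho=1/(4K)$, and give it a uniform color. Let $A$ be the set of vertices outside $U$ that have neighbors of all colors. The expected contribution of each vertex to $|A|-K|U|$ is at least $1-\rho-n(1-\rho/n)^D-1/4$. This is positive for large $D$. ∎

### A.2 Subdivisions and the strong 2-coloring number

**Lemma A.2.** *For every $d\ge1$ there is a constant $c_d$ such that every graph $G$ with $\mathrm{col}_2(G)>c_d$ contains the 1-subdivision of a graph of minimum degree at least $d$.*

*Proof.* Suppose $G$ contains no such 1-subdivision. Then every nonempty graph $F$ whose 1-subdivision lies in $G$ has fewer than $d\,|V(F)|$ edges and contains no $K_{d+1}$.

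Let $D=D(d+1,d)$. Suppose some subgraph of $G$ has minimum degree at least $D$, and take $A$ and $U$ from Lemma A.1. Build a graph $F$ on $U$ by letting each $x\in A$ in turn add a new edge between two of its neighbors in $U$. The 1-subdivision of $F$ lies in $G$. If some $x$ cannot add an edge, then $F$ contains $K_{d+1}$. Otherwise $F$ has more than $d|U|$ edges. Both are impossible. Hence every subgraph of $G$ has a vertex of degree less than $D$, and so every subgraph has average degree less than $2D$.

We now build an order from the largest vertex downwards. Let $Y$ be the set of vertices not yet placed. We maintain that every placed vertex has at most $4D$ neighbors in $Y$.

Let $J$ be the graph on $Y$ that joins two vertices if they have a common placed neighbor. Assign each edge of $J$ to one such neighbor. A placed vertex receives at most $\binom{4D}{2}\le8D^2$ edges. Keeping one edge for each vertex that receives any gives a graph whose 1-subdivision lies in $G$. Hence $J$ has fewer than $8dD^2|Y|$ edges.

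Fewer than half of the vertices of $Y$ have degree above $4D$ in $G[Y]$, and fewer than half have degree above $32dD^2$ in $J$. Place next a vertex $x$ with neither property. This preserves the invariant and gives $|R_2(x)|\le c_d:=1+4D+32dD^2$. ∎
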